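# THE DETERMINISTIC COST OF FINDING A GENERALIZED EIGENVALUE FROM SMALLEST SINGULAR VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimizing the residual $\|(A-\lambda B)x\|$ over unit vectors leaves a cost function of the shift alone, the smallest singular value of $A-\lambda B$. We determine, up to a constant factor, how many values of this function a deterministic method needs in the worst case to find an eigenvalue with backward error $\varepsilon$. For arbitrary complex square matrices with $\|A\|,\|B\|\le1$, a shift strategy based on harmonic interpolation succeeds after $O(\log^2(1/\varepsilon))$ evaluations, with an absolute constant. Conversely, for small $\varepsilon$ every deterministic method needs $\Omega(\log^2(1/\varepsilon))$ evaluations on some such pencil, even if it also receives gradients.

## 1. INTRODUCTION

Hüper and Helmke [1] treat the shift $\lambda$ as an optimization variable in the cost function $\|(A-\lambda B)x\|^2$. Each step of their method computes a smallest singular value, with its singular vector, and then selects a new shift. They obtain local quadratic convergence for symmetric definite pairs and leave global convergence open. A local theory for nonsymmetric matrices is due to O'Leary and Stewart [2]. This paper asks what the best possible shift rule can achieve globally.

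It is classical that the reciprocal of the smallest singular value is subharmonic off the spectrum, cf. [3]. For $B=I$, Shen [4] shows that the residual has no positive local minima on projective space. Neither fact bounds the number of steps. The closest global method is the subdivision search of Zhang, Zhang, He and Yuan [5], whose cost depends on the Jordan structure and its conditioning; see also [6] for the same primitive in quantum computation. The only bounds known to us that are uniform over all inputs are powers of $1/\varepsilon$, as for a grid search. Polylogarithmic dependence on $1/\varepsilon$ is known for algorithms that use linear solves or the matrix entries, cf. [7] and [8].

We show that $O(\log^2(1/\varepsilon))$ shifts suffice for every normalized square pencil, although each shift reveals only one real number (Theorem 4.4). No symmetry, definiteness, eigenvalue gap or bound on the dimension is assumed. For deterministic methods on this class of pencils, the order $\log^2(1/\varepsilon)$ cannot be improved (Theorem 5.4).

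## 2. THE REDUCED COST FUNCTION

Let $A,B\in\mathbb C^{n\times n}$. We call the pencil *normalized* if $\|A\|,\|B\|\le1$ in the spectral norm. Put

$$s(\lambda)=\min_{\|x\|=1}\|(A-\lambda B)x\|,\qquad \eta(\lambda)=\frac{s(\lambda)}{\sqrt{1+|\lambda|^2}},\qquad \eta(\infty)=\sigma_{\min}(B).$$

The function $\eta$ is continuous on the Riemann sphere. Its value is the least norm $\|[\Delta A,\Delta B]\|$ of a perturbation that makes the pencil singular at $\lambda$. We call $\lambda$ an *$\varepsilon$-eigenvalue* if $\eta(\lambda)\le\varepsilon$.

A *deterministic method* knows $n$ and $\varepsilon$, chooses shifts adaptively, receives the value of $\eta$ at each, and finally outputs a shift. Its cost is the number of evaluations.

In the lower bound we also supply the gradient of $\eta$ whenever the smallest singular value is simple and positive. If $x,y$ are the right and left singular vectors, this amounts to supplying $y^*Ax$ and $y^*Bx$. For real symmetric pairs and real shifts, their quotient is the Rayleigh quotient used in [1].

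The upper bound rests on a discrete form of subharmonicity.

**Theorem 2.1** *For a normalized pencil, $s$ is $1$-Lipschitz. If $0<\delta<s(\lambda)$, then*

$$\frac1{s(\lambda)}-\frac14\sum_{j=0}^3\frac1{s(\lambda+i^j\delta)}\le\frac{\delta^4}{s(\lambda)^5}.\tag{1}$$

**Proof.** The first assertion follows from $\|B\|\le1$. Let $R(\lambda)=(A-\lambda B)^{-1}$ and $R=R(\lambda)$. Averaging the Neumann series for $R(\lambda+\zeta)=(I-\zeta RB)^{-1}R$ gives

$$R=\bigl(I-\delta^4(RB)^4\bigr)\,\frac14\sum_{j=0}^3R(\lambda+i^j\delta).$$

So the mean of the four norms is at least $\|R\|/(1+\delta^4\|R\|^4)\ge\|R\|-\delta^4\|R\|^5$. $\square$

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $D(z,R)$ for an open disc.

## 3. OPTIMIZATION PROCEDURE

Regard $\mathbb Z^2$ as a subset of $\mathbb C$ and let

$$Lv(z)=v(z)-\frac14\sum_{j=0}^3v(z+i^j),\qquad\langle u,v\rangle=\sum_{z\in\mathbb Z^2}u(z)v(z).$$

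Then $\langle Lu,v\rangle=\langle u,Lv\rangle$ if $u$ has finite support. A lattice function $v$ is *harmonic* where $Lv=0$. For a finite set $D\subset\mathbb Z^2$, the Green function $G_D(\cdot,w)$ vanishes off $D$ and satisfies $LG_D(\cdot,w)=\mathbf 1_{\{w\}}$ on $D$.

Let $N\ge4$ be a power of two, let $\Omega=\mathbb Z^2\cap(-N,N)^2$, and let $v\ge0$ vanish off $\Omega$. Later $v$ will be a truncation of $1/s$. In view of (1), we look for a point where $Lv$ is not too small.

For $a\in S\subset\Omega$, let $\Psi_a^S$ be harmonic on $\Omega\setminus S$, equal to $1$ at $a$, and equal to $0$ on $S\setminus\{a\}$ and off $\Omega$. Then $0\le\Psi_a^S\le1$. Define the *charge*

$$q_S(a)=\langle\Psi_a^S,Lv\rangle=\sum_{z\in S}(L\Psi_a^S)(z)\,v(z).\tag{2}$$

It depends only on the values of $v$ on $S$.

Any function $u$ that is harmonic on $\Omega\setminus S$ and vanishes off $\Omega$ equals $\sum_{a\in S}u(a)\Psi_a^S$. Applied to the Green function, this shows that the charges solve the positive definite system

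$$\sum_{a\in S}G_\Omega(z,a)\,q_S(a)=v(z),\qquad z\in S.\tag{3}$$

Applied to $\Psi_a^S$ and a larger set $S'\supset S$, it gives

$$q_S(a)=\sum_{z\in S'}\Psi_a^S(z)\,q_{S'}(z).\tag{4}$$

The sample sets are described by a local mesh size. Fix absolute constants $\theta\in(0,1)$ and $K_0\ge24/\theta$, to be chosen in Lemma 4.2, and put $K=K_0\sqrt{\log N}$. A *mesh function* is a $(1/K)$-Lipschitz function $\ell:\mathbb C\to(0,N]$. Its sample set is

$$S(\ell)=\{z\in\Omega:\ z\in2^t\mathbb Z^2\text{ for some integer }t\ge0\text{ with }2^t\ge\ell(z)\}.$$

Decreasing $\ell$ enlarges $S(\ell)$.

Start with $\ell_0\equiv N$ and repeat the following for $j=0,1,\dots$

1. Evaluate $v$ at the new points of $S_j=S(\ell_j)$, and solve (3).
2. Choose $a_j\in S_j$ maximizing $q_{S_j}(a)/\ell_j(a)^3$, with a fixed rule for ties. Call the maximum $\Phi_j$.
3. If $\ell_j(a_j)\le1/2$, output $a_j$ and stop. Otherwise set

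$$\ell_{j+1}(z)=\min\bigl\{\ell_j(z),\ \theta\,\ell_j(a_j)+|z-a_j|/K\bigr\}.\tag{5}$$

## 4. CONVERGENCE PROPERTIES

We shall show that $\Phi_j$ at least doubles in each step, and that a step costs $O(\log N)$ evaluations on average.

Three standard estimates are needed, cf. [9, Section 6.3]. For $D=\mathbb Z^2\cap D(z,R)$ with $z\in\mathbb Z^2$,

$$\max G_D\le C\log(2+R),\qquad G_D(z,z)\ge c\log(2+R).\tag{6}$$

Moreover, if $H\ge0$ on $\mathbb Z^2$ is harmonic on $D$, then Harnack's inequality $H(z)\le CH(w)$ holds for $|w-z|\le R/2$.

The packing argument in the first lemma is familiar from mesh generation, cf. [10].

**Lemma 4.1** *Let $\ell$ be a mesh function and $S=S(\ell)$.*

*(a) The discs $D(z,\ell(z)/4)$, $z\in S$, are disjoint and lie in $Q=(-N,N)^2$. Moreover $|S|\le C\int_Q\ell^{-2}$.*

*(b) If $z\in\mathbb Z^2$ and $b\ge\max\{\ell(z),1/2\}$, then $D(z,3b)$ contains a point of $S\cup(\mathbb Z^2\setminus\Omega)$.*

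**Proof.** Distinct $z,w\in S$ satisfy $|z-w|\ge\min\{\ell(z),\ell(w)\}$. Hence $\ell(z)+\ell(w)\le3|z-w|$, and the discs are disjoint. The least admissible $2^t$ for $z$ divides $N$, so $z$ has distance at least $\ell(z)$ from $\partial Q$. Each disc contributes at least $c$ to the integral.

For (b), choose $t\ge0$ with $2b\le2^t<4b$, and let $w$ be a point of $2^t\mathbb Z^2$ nearest to $z$. Then $|w-z|<3b$ and $\ell(w)\le b+3b/K\le2^t$. $\square$

**Lemma 4.2** *The constants $\theta,K_0$ can be chosen so that the following holds. Let $\ell$ be a mesh function, $a\in S=S(\ell)$ and $h=\ell(a)>1/2$. Let $\ell'$ be the update (5) at $a$. Then*

$$\sum_{z\in S(\ell')}\Psi_a^S(z)\,\ell'(z)^3\le\tfrac12h^3.$$

**Proof.** The constants in this proof are independent of $\theta$ and $K_0$. Write $\Psi=\Psi_a^S$ and

$$b(z)=h+|z-a|/K,$$

so that $\ell'\le\ell\le b$. Put $\nu(w)=-L\Psi(w)$ for $w\ne a$, and $\nu(a)=0$. At each $w\ne a$ the function $\Psi$ is harmonic or zero, so $\nu\ge0$. Since $\sum_wL\Psi(w)=0$, the total mass of $\nu$ is $\gamma=L\Psi(a)$.

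On $D_0=\mathbb Z^2\cap D(a,h/4)$, the function $\Psi-\gamma G_{D_0}(\cdot,a)$ is harmonic by Lemma 4.1(a). Its boundary values are nonnegative. Evaluating at $a$ and using (6), we get

$$\sum_w\nu(w)\le\frac C{\log(2+h)}.\tag{7}$$

Next let $|z-a|\ge6b(z)$, and put $D=\mathbb Z^2\cap D(z,6b(z))$. The function

$$H=\Psi+\sum_{w\in D}G_D(\cdot,w)\nu(w)$$

is nonnegative, and harmonic on $D$. By Lemma 4.1(b), $\Psi$ vanishes at some $z'\in D(z,3b(z))$. Hence

$$\Psi(z)\le H(z)\le CH(z')\le C\log(2+b(z))\sum_{|w-z|<6b(z)}\nu(w).\tag{8}$$

For the pairs occurring here, $b(z)/2\le b(w)\le3b(z)/2$.

Let $\mu$ be either counting measure on $\mathbb Z^2$, or the measure with mass $\ell'(z)^2$ at each $z\in S(\ell')$. In both cases

$$\mu\bigl(D(w,12b(w))\bigr)\le Cb(w)^2.\tag{9}$$

For the first measure this uses $b>1/2$. For the second it uses the disjoint discs of Lemma 4.1(a).

Call $z$ *near* if $|z-a|\le\theta Kh$, and *far* otherwise. Near points have $b(z)\le2h$. For those in $D(a,12h)$ use $\Psi\le1$ and (9). For the others use (8), interchange the sums, and apply (9) and (7). This gives

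$$\int_{\rm near}\Psi\,d\mu\le Ch^2.\tag{10}$$

A far point satisfies $b(z)\le2|z-a|/(\theta K)\le|z-a|/12$. Thus (8) applies, and every $w$ in its sum satisfies

$$|w-a|\ge|z-a|/2\ge\theta Kb(w)/6.$$

Also $b\le2N$ on $\Omega$. With $F(w)=b(w)|w-a|^2$, estimates (8) and (9) therefore yield

$$\int_{\rm far}\Psi b\,d\mu\le\frac{C\log N}{(\theta K)^2}\,\langle\nu,F\rangle.$$

Now $F(a)=0$ and $-LF(w)\le h+C(1+|w-a|)/K\le Cb(w)$. So $\langle\nu,F\rangle=\langle\Psi,-LF\rangle\le C\langle\Psi,b\rangle$, and

$$\int_{\rm far}\Psi b\,d\mu\le C(\theta K_0)^{-2}\langle\Psi,b\rangle.\tag{11}$$

First apply (10) and (11) to counting measure. If $\theta K_0$ is large enough, the far part can be absorbed, and $\langle\Psi,b\rangle\le Ch^3$. Then apply them to the second measure. Since $\ell'\le2\theta h$ at near points,

$$\sum_{z\in S(\ell')}\Psi(z)\ell'(z)^3\le C\bigl(\theta+(\theta K_0)^{-2}\bigr)h^3.$$

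Choose $\theta$ small and then $K_0$ large. $\square$

**Theorem 4.3** *Let $V\ge1$. Suppose that $0\le v\le V$, that $v$ vanishes off $\Omega$, and that $v(0)\ge1/2$. Then the procedure stops after $O(\log N\cdot\log(NV))$ evaluations, at a point $a$ with*

$$Lv(a)\ge\frac c{N^3\log N}.\tag{12}$$

**Proof.** We have $S_0=\{0\}$. By (3) and (6),

$$\Phi_0=\frac{v(0)}{G_\Omega(0,0)N^3}\ge\frac c{N^3\log N}.$$

Suppose that $\Phi_j>0$ and that step $j$ is not the last. By (4),

$$\Phi_j\,\ell_j(a_j)^3\le\Phi_{j+1}\sum_{z\in S_{j+1}}\Psi_{a_j}^{S_j}(z)\,\ell_{j+1}(z)^3.$$

Lemma 4.2 gives $\Phi_{j+1}\ge2\Phi_j$. On the other hand, $\ell_j\ge\theta/2$ throughout. Only the term $z=a$ in (2) can be positive, so every charge is at most $V$. Thus $\Phi_j\le8V/\theta^3$, and there are $O(\log(NV))$ steps.

At the last step, all four neighbors of $a_j$ lie in $S_j$ or outside $\Omega$. Hence $\Psi_{a_j}^{S_j}=\mathbf 1_{\{a_j\}}$ and

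$$Lv(a_j)=\Phi_j\ell_j(a_j)^3\ge(\theta/2)^3\Phi_0.$$

It remains to count evaluations. Initially $\int_Q\ell_0^{-2}=4$. With $h=\ell_j(a_j)$ we have $\ell_j(z)\le h+|z-a_j|/K$. So one update increases this integral by at most

$$\int_0^\infty\bigl((\theta h+r/K)^{-2}-(h+r/K)^{-2}\bigr)\,2\pi r\,dr=2\pi K^2\log(1/\theta).$$

This is $O(\log N)$. The sets $S_j$ are nested, so Lemma 4.1(a) completes the proof. $\square$

**Theorem 4.4** *There is a deterministic method that, for every normalized pencil and every $0<\varepsilon\le1/2$, finds an $\varepsilon$-eigenvalue with at most $C\log^2(1/\varepsilon)$ evaluations.*

**Proof.** First evaluate $\eta(\infty)$, and output $\infty$ if this is at most $\varepsilon$. Otherwise $s(\lambda)\ge\varepsilon|\lambda|-1$ for all $\lambda$.

Let $N$ be the least power of two above $C_1\varepsilon^{-10}$, where $C_1$ is a large absolute constant. Put $\delta=3/(\varepsilon N)\le\varepsilon/2$ and

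$$v(z)=\left(\frac2{\max\{s(\delta z),\varepsilon/2\}}-1\right)_+.$$

Then $v$ vanishes off $\Omega$, $v(0)\ge1$, and $v\le4/\varepsilon$. By Theorem 4.3, $O(\log^2(1/\varepsilon))$ evaluations produce a point $a$ satisfying (12).

Suppose that $s(\delta a)>\varepsilon$. Then $s>\varepsilon/2$ at the four neighboring shifts. The function $t\mapsto(2t-1)_+$ is nondecreasing, convex and $2$-Lipschitz, so (1) implies

$$Lv(a)\le2\delta^4\varepsilon^{-5}=162\,\varepsilon^{-9}N^{-4}.$$

For large $C_1$ this contradicts (12), since $N/\log N\ge cN^{9/10}$. Hence $\eta(\delta a)\le s(\delta a)\le\varepsilon$. $\square$

The same procedure applies to nonlinear eigenvalue problems.

**Corollary 4.5** *Let $T$ be a holomorphic square matrix function on $D(0,2)$ with $\|T\|\le1$, and put $s=\sigma_{\min}(T)$. Suppose that $s\ge3s(0)$ on the unit circle. For $0<\varepsilon\le1/2$, a point of $D(0,1)$ with $s\le\varepsilon$ can be found deterministically from $O(\log^2(1/\varepsilon))$ values of $s$.*

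**Proof.** Assume $s(0)>\varepsilon$. Take $N$ as above and $\delta=1/N$. Let $v(z)=(2s(0)/\max\{s(\delta z),\varepsilon/2\}-1)_+$ for $|\delta z|<1$, and $v=0$ elsewhere.

The output $a$ has $v(a)>0$, so $s(\delta a)<2s(0)$. As $s$ is $C$-Lipschitz on the closed unit disc, $\delta a$ has distance at least $c\varepsilon$ from the unit circle. If $s(\delta a)>\varepsilon$, then $\|T^{-1}\|\le2/\varepsilon$ on $D(\delta a,c\varepsilon)$. Cauchy's estimates give (1) with right side $C\delta^4\varepsilon^{-5}$, which again contradicts (12). $\square$

## 5. OPTIMALITY

We first show how to answer a sequence of queries by a nearly constant function that is strictly superharmonic at every queried point. We then realize these answers exactly by a pencil.

Let $\varepsilon$ be sufficiently small and put

$$\rho=\varepsilon^{1/400},\qquad\Lambda=\log(1/\rho),\qquad k=\lfloor c_0\Lambda^2\rfloor,$$

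where $c_0$ is a small absolute constant. The first lemma uses Moser's logarithmic estimate [11].

**Lemma 5.1** *Remove from $D(0,1/2)$ at most $k$ closed discs of radius $\rho^3$, whose centers $w_j$ satisfy $|w_j|\ge\rho/4$. If $\Psi\ge0$ is harmonic on the remaining open set $O$, then*

$$\Psi(0)\le C\rho^{-1/2}\int_O\Psi.$$

**Proof.** By adding a constant that tends to zero, we may assume $\Psi>0$. Let $\chi$ be Lipschitz with compact support in $O$. Multiply $\Delta\log\Psi=-|\nabla\log\Psi|^2$ by $\chi^2$, integrate by parts, and apply Cauchy–Schwarz. This gives

$$\int\chi^2|\nabla\log\Psi|^2\le4\int|\nabla\chi|^2.\tag{13}$$

Let $\chi_0$ be a fixed cutoff, equal to $1$ on $D(0,1/4)$ and supported in $D(0,1/3)$. Let $\chi_j$ rise from $0$ to $1$, linearly in $\log|w-w_j|$, between the radii $2\rho^3$ and $\rho^2$. For $\chi=\min_{j\ge0}\chi_j$, the right side of (13) is at most $C(1+k/\Lambda)$.

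The directions of rays from $0$ that meet some $D(w_j,\rho^2)$ have total measure at most $Ck\rho$. Hence, for a set of directions $\omega$ of measure at least $\pi$, the ray avoids these discs and

$$\int_{\rho/16}^{1/4}|\partial_r\log\Psi(re^{i\omega})|^2\,r\,dr\le C(1+k/\Lambda).$$

By Cauchy–Schwarz, $\log\Psi$ varies along such a segment by at most $C\sqrt{\Lambda+k}$. This is at most $\Lambda/2$ if $c_0$ and $\rho$ are small. Harnack's inequality in $D(0,\rho/8)$ gives $\Psi\ge\Psi(0)/3$ at the inner endpoint. Thus $\Psi\ge\rho^{1/2}\Psi(0)/3$ on a set of area at least $c$. $\square$

On the sphere we use the chordal distance and the invariant Laplacian,

$$d(z,w)=\frac{|z-w|}{\sqrt{(1+|z|^2)(1+|w|^2)}},\qquad\widetilde\Delta=(1+|z|^2)^2\Delta.$$

A *chart centered at $p$* is obtained by a rotation taking $p$ to $0$. The $C^3$ norm is the supremum of the $C^3$ norms on the unit discs of these charts.

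**Lemma 5.2** *Let $P$ be a set of fewer than $k$ points of the sphere, and let $p$ be another point. There is a smooth real function $\varphi$ on the sphere such that*

*(a) $\varphi$ vanishes near every point of $P$;*

*(b) $\widetilde\Delta\varphi\ge-C\rho$ everywhere;*

*(c) $\widetilde\Delta\varphi(\zeta)\ge1/2$ whenever $d(\zeta,p)\le\rho$ and $d(\zeta,w)>\rho$ for all $w\in P$;*

*(d) $|\varphi|\le C\rho$ and $\|\varphi\|_{C^3}\le C\rho^{-11}$.*

**Proof.** Work in a chart centered at $p$, and let $w_j$ be the points of $P$ in $D(0,2)$. Put

$$O=D(0,1)\setminus\bigcup_j\overline{D(w_j,\rho^3)},\qquad E=D(0,3\rho)\setminus\bigcup_j\overline{D(w_j,\rho/2)}.$$

Let $G$ be the Dirichlet Green function of $-\Delta$ on $O$, taken as zero between different components. Define

$$\psi(\zeta)=\int_OG(\zeta,z)\bigl(\rho-\mathbf 1_E(z)\bigr)\,dz$$

on $O$, and $\psi=0$ elsewhere. The set $O$ satisfies the exterior disc condition, so $\psi$ is continuous. On $O$ we have $\Delta\psi=\mathbf 1_E-\rho$. Comparison with the Green function of the unit disc gives $|\psi|\le C\rho$.

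Every $\zeta\in O$ close to $\partial O$ has distance at least $\rho/4$ from $E$. Apply Lemma 5.1 to $G(\zeta,\cdot)$ around each point of $E$, with holes at $\zeta$ and at the $w_j$. This yields

$$\int_EG(\zeta,z)\,dz\le C\rho^{3/2}\int_OG(\zeta,z)\,dz.$$

Therefore $\psi\ge0$ in a neighborhood of $\partial O$. In this neighborhood, $\psi+\rho|z|^2/4$ is harmonic on $O$ and satisfies the sub-mean inequality at points outside $O$. So it is subharmonic there, and $\Delta\psi\ge\mathbf 1_E-\rho$ holds on all of $\mathbb C$ in the sense of distributions.

Let $\varphi$ be the convolution of $\psi$ with a standard nonnegative mollifier of radius $\rho^4$. Its support is a compact subset of $D(0,2)$, and (a), (b) and (d) follow. For $\zeta$ as in (c), the disc $D(\zeta,\rho^4)$ lies in $E$, so $\Delta\varphi(\zeta)\ge1-\rho$. $\square$

**Lemma 5.3** *Let $P$ consist of $k$ points of the sphere. Let $U$ be smooth and real, with $|U|\le1/2$, $\|U\|_{C^3}\le\rho^{-12}$, and $\widetilde\Delta U\ge10$ on $P$. Then there is a normalized pencil such that, at each point of $P$, the smallest singular value is simple and $\eta$ has the same value and gradient as $2\varepsilon e^{-U}$. Its order depends only on $\varepsilon$ and is $O(\Lambda^5)$.*

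**Proof.** For each $p\in P$ we construct a block with the required behavior at $p$, and with $\eta>2\varepsilon e^{-U}$ on $P\setminus\{p\}$. The direct sum of the blocks then proves the lemma.

In unit homogeneous coordinates, $\eta=\sigma_{\min}(\beta A-\alpha B)$. Rotations act by unitary changes of $(\alpha,\beta)$. We may therefore take $p=0$, provided that the block satisfies the invariant bound $\|A-zB\|\le\sqrt{1+|z|^2}$.

*A local model.* The desired singular value is $\varepsilon e^{t(z)}$, where

$$t=\log2-U+\tfrac12\log(1+|z|^2),\qquad\Delta t(0)\le-8.$$

Write its second order Taylor polynomial as $t(0)+\operatorname{Re}(t_1z+t_2z^2)+\frac14\Delta t(0)|z|^2$, and put

$$g_0(z)=e^{t(0)}\bigl(1+t_1z+(t_2+t_1^2/2)z^2\bigr).$$

Then $t-\log|g_0|=\frac14\Delta t(0)|z|^2+O(\rho^{-36}|z|^3)$ for $|z|\le2\rho^{40}$. Thus $\log|g_0|$ and $t$ agree to first order at $0$, and

$$\log|g_0(z)|\ge t(z)+|z|^2\qquad(|z|\le2\rho^{40}).\tag{14}$$

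Choose $r\in[\rho^{40},2\rho^{40}]$ so that all finite points of $P$ lie in

$$Z=\{z:\ \bigl||z|-r\bigr|\ge r/(10k)\}.$$

This is possible because the excluded radii have total length at most $\frac25\rho^{40}$.

For $\xi=(\xi_0,\xi_1)\in\mathbb R\times\mathbb C$ with $|\xi|\le r$, let

$$g(z)=e^{\xi_0}(1+\xi_1z/r)\,g_0(z).$$

This polynomial has degree at most three and satisfies $1\le|g|\le4$ for $|z|\le r$. Hence $|g(z)|\le4|z/r|^3$ for $|z|\ge r$. All estimates below are uniform in $\xi$.

*The block.* Take $m=\lceil C_2k\Lambda\rceil$, with $C_2$ a large absolute constant, so that

$$\min\{|z/r|,|r/z|\}^{m-2}\le r^3\quad\text{on }Z.$$

Let $w_1,\dots,w_m$ be the roots of $w^m=r^m$. Define

$$A-zB=\begin{pmatrix}8\varepsilon z/r&\mathbf c^{\mathsf T}\\ \mathbf b&W(z)\end{pmatrix},\qquad W(z)=\tfrac12\operatorname{diag}(w_j-z),$$

$$\mathbf b_j=\sqrt{\varepsilon/m},\qquad\mathbf c_j=-\tfrac12\sqrt{\varepsilon/m}\;w_j\bigl(g(w_j)-8w_j/r\bigr).$$

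We have $\|\mathbf b\|,\|\mathbf c\|\le\sqrt\varepsilon\le r^5$ and $\|A\|,\|B\|\le1/2$, so the invariant norm bound holds. By partial fractions, the Schur complement of $W$ is $\varepsilon\gamma(z)$, where

$$\gamma(z)=\frac{8z}r+\frac{g(z)-8z/r}{1-(z/r)^m}.$$

On $Z$ it follows that

$$\gamma=g\,(1+O(r^3))\quad\text{for }|z|<r,\qquad\gamma=\frac{8z}r(1+O(r^3))\quad\text{for }|z|>r.\tag{15}$$

Also $\|W^{-1}\|\le Ck/r$ and $|\gamma|\,\|W^{-1}\|\le Ck/r$ on $Z$. Block inversion gives, uniformly on $Z$,

$$\varepsilon\gamma\,(A-zB)^{-1}=\begin{pmatrix}1\\-W^{-1}\mathbf b\end{pmatrix}\begin{pmatrix}1&-\mathbf c^{\mathsf T}W^{-1}\end{pmatrix}+\begin{pmatrix}0&0\\0&\varepsilon\gamma W^{-1}\end{pmatrix}=e_1e_1^{\mathsf T}+O(r^3).\tag{16}$$

For $z\in Z$ with $|z|>r$, we obtain $s(z)\ge7\varepsilon|z|/r$. Hence $\eta(z)\ge6\varepsilon>2\varepsilon e^{-U(z)}$. By continuity this also holds at infinity.

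For $z\in Z$ with $|z|<r$, the smallest singular value is simple by (16), and

$$\log(s/\varepsilon)=\log|g|+e_\xi,\qquad|e_\xi|\le Cr^3.$$

The error terms in (15) and (16) are holomorphic there. Near $e_1e_1^{\mathsf T}$, the largest singular value is separated from the others by a fixed gap, so its first two derivatives are bounded independently of the dimension. By Cauchy's estimates, the derivatives of $e_\xi$ of order $j\le2$ are $O(r^{3-j})$ on $D(0,r/2)$.

*Exact matching.* The continuous map

$$\xi\mapsto-\bigl(e_\xi(0),\ 2r\,\partial_ze_\xi(0)\bigr)$$

sends the ball $|\xi|\le r$ into the ball of radius $Cr^3$. By Brouwer's theorem it has a fixed point. For this $\xi$, the function

$$\log(s/\varepsilon)-\log|g_0|=\xi_0+\log|1+\xi_1z/r|+e_\xi(z)$$

vanishes with its gradient at $0$. Its modulus is at most $Cr|z|^2$ on $Z\cap D(0,r)$: use Taylor's formula for $|z|<r/2$, and the bound $Cr^3$ elsewhere. By (14), $s$ agrees with $\varepsilon e^t$ to first order at $0$, and exceeds it at all other points of $Z\cap D(0,r)$.

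The direct sum of the blocks has order $k(m+1)=O(\Lambda^5)$. $\square$

**Theorem 5.4** *For all sufficiently small $\varepsilon$ there is an order $n=O(\log^5(1/\varepsilon))$ with the following property. Every deterministic method that finds an $\varepsilon$-eigenvalue of every normalized complex pencil of order $n$ makes at least $c\log^2(1/\varepsilon)$ evaluations on one of them. This remains true if gradients are supplied.*

**Proof.** Suppose that a method always makes fewer than $k$ evaluations. Count its output as a further query, ignore repetitions, and append arbitrary queries if necessary. We obtain $k$ distinct, adaptively chosen points $p_1,\dots,p_k$.

When $p_j$ is presented, take $\varphi_j$ from Lemma 5.2 with $P=\{p_1,\dots,p_{j-1}\}$ and $p=p_j$. Answer with the value and gradient at $p_j$ of

$$2\varepsilon e^{-U_j},\qquad U_j=30(\varphi_1+\dots+\varphi_j).$$

Put $U=U_k$. By (a), all answers agree with $2\varepsilon e^{-U}$. By (d), $|U|\le1/2$ and $\|U\|_{C^3}\le\rho^{-12}$.

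Given $j$, let $l\le j$ be the first index with $d(p_j,p_l)\le\rho$. Then (c) applies to $\varphi_l$ at $p_j$. Together with (b), it gives

$$\widetilde\Delta U(p_j)\ge15-Ck\rho\ge10.$$

Lemma 5.3 now provides one pencil that produces exactly these answers. On that pencil the output of the method has $\eta\ge2e^{-1/2}\varepsilon>\varepsilon$, a contradiction. Finally, $k\ge c\log^2(1/\varepsilon)$. $\square$

## 6. DISCUSSION

Theorems 4.4 and 5.4 show that the deterministic worst-case cost over all normalized pencils is $\Theta(\log^2(1/\varepsilon))$. In particular, no deterministic shift rule based on smallest singular values and their gradients has a linear rate that is uniform over all pencils.

One logarithm counts length scales. The other reflects the fact that a planar hole of radius $\varepsilon$ has capacity of order $1/\log(1/\varepsilon)$, an effect well known for perforated domains, cf. [12]. Theorem 4.3 may also be compared with the search for a local maximum on an $N\times N$ grid, which requires a power of $N$ evaluations, cf. [13]. Finding a point that exceeds the mean of its neighbors is exponentially cheaper for polynomially bounded $v$, and it suffices for the eigenvalue problem.

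Only evaluations have been counted. Each step also solves the system (3), of order $O(\log^2(1/\varepsilon))$, whose entries are values of a Green function that does not depend on the pencil. The constants have not been optimized, and we claim no arithmetic advantage over dense eigensolvers. Our procedure replaces the shift rule of [1], so it makes no assertion about that particular recursion.

The pencils in the lower bound are close to singular pencils. The lower bound is not proved for the subclass $B=I$, for randomized methods, or for methods that process the singular vectors themselves.
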